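# Error Propagation in Asynchronous Reinforcement Learning: A Sharp Inequality and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement-learning algorithms revise a table of values using targets computed from the table itself. Littman and Szepesvári showed that, under contraction conditions with index $\gamma<1$, such an algorithm converges with probability 1 if it does so when its targets are frozen at the solution. We strengthen their theorem to an inequality on sample paths. The algorithm's error is bounded by a weighted sum of frozen errors, and for a table of $N$ entries the weights total at most $(1-\gamma)^{-N}$, whatever the update order and learning rates. This constant is best possible. For finite tables and schedules fixed in advance, the reduction therefore also holds for convergence in mean; a conditional version covers random schedules. We apply it to Q-learning in finite discounted models, with any fixed order that updates each entry infinitely often. With vanishing, nonsummable learning rates, integrable rewards suffice for convergence in mean. With a constant rate and finite variance, the limiting mean-square error has a bound that is independent of the order, and any such bound is exponential in $N$.

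## 1 INTRODUCTION

A reinforcement-learning agent often keeps a table of estimated values and revises one entry after each experience. The target of a revision depends on other entries, so an error made in one place can be copied to another and survive there long after its source has been corrected. Convergence proofs have to control this feedback.

Littman and Szepesvári (1996) gave a general way of doing so. They compare the algorithm with a *frozen* process, which receives the same experience but computes its targets from the optimal value function. Their theorem says that, under four conditions on the updates, convergence of the frozen process with probability 1 implies convergence of the algorithm with probability 1. Nothing is assumed about the relative frequencies of the updates.

In many situations, however, the frozen process converges only in mean. Consider Q-learning with rates $n^{-0.6}$ and rewards having a Pareto tail of index $1.5$. The iterates are unbounded with probability 1, so no theorem on almost-sure convergence applies. We would still like to know whether the table is likely to be accurate at a given late time. The same question arises with constant learning rates and with models estimated from fresh batches of data. The moment bounds we know for asynchronous updates depend on a covering time, a minimum visit probability, or a similar quantity.

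In this paper, we show that the reduction itself needs no such quantity. Under the conditions of Littman and Szepesvári, the algorithm's error is bounded by a weighted sum of past frozen errors, and our form of this inequality implies their theorem on any state space. For $N$ states and index of contraction $\gamma$, the weights total at most $(1-\gamma)^{-N}$. When the update order and rates are fixed in advance and the frozen errors are integrable, it follows that

$$\limsup_t E\,[\text{error of the algorithm}]\;\le\;(1-\gamma)^{-N}\limsup_t E\,[\text{frozen error}],$$

and no smaller constant will do.

Section 2 describes the learning process and defines the weights. Section 3 states the main theorem, its consequences for convergence, and its limits. Section 4 applies it to Q-learning and to model-based methods. The theorems are proved in the appendix.

## 2 THE MODEL

We first recall the framework of Littman and Szepesvári, and then introduce the quantities used in our bound.

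### 2.1 GENERALIZED MDPS

A generalized Markov decision process (MDP) has the dynamic-programming operator

$$[TV](x)=\bigotimes\nolimits_a^{x}\Big(R(x,a)+\gamma\bigoplus\nolimits_y^{x,a}V(y)\Big).$$

Here $R$ is the expected reward, $\bigotimes$ summarizes over actions, and $\bigoplus$ summarizes over next states. Both summaries are non-expansions in the maximum norm. Maximum and expectation give an ordinary MDP, while other choices give zero-sum games and worst-case criteria. Throughout, $0<\gamma<1$, so $T$ has a unique fixed point $V^*$.

### 2.2 THE LEARNING PROCESS

More abstractly, let $X$ be any set, let $B(X)$ be the bounded real functions on $X$ with the supremum norm $\|\cdot\|$, and let $V^*\in B(X)$ be the fixed point to be learned. An algorithm is a sequence of random maps $T_t:B(X)\times B(X)\to B(X)$. The first argument is the table being revised and the second supplies the targets. The algorithm and its frozen process are

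$$V_{t+1}=T_t(V_t,V_t),\qquad U_{t+1}=T_t(U_t,V^*),\qquad U_0=V_0 .$$

Their errors are

$$d_t=\|V_t-V^*\|,\qquad e_t=\|U_t-V^*\|.$$

We assume that these are measurable, as they automatically are for countable $X$.

### 2.3 SCHEDULES AND WEIGHTS

A *schedule* is a sequence of functions $G_t:X\to[0,1]$, possibly random. The number $G_t(x)$ is the share of the old value at $x$ that is retained at time $t$. In Q-learning it is one minus the learning rate.

The schedule has *$N$ clocks* if $X$ has a fixed partition into $N$ sets on each of which every $G_t$ is constant. Any schedule on $N$ states has $N$ clocks, and a synchronous schedule with a common learning rate has one. A *round* is an interval of times over which $\prod_t G_t(x)\le 1/2$ for every $x$.

The weight $w(s,t)$ measures how much of a unit error made at time $s$ can remain at time $t$. Set $w(s,s)=1$ and $h^s_s\equiv0$, and for $t\ge s$ let

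$$h^s_{t+1}(x)=G_t(x)h^s_t(x)+(1-G_t(x))\,w(s,t),\qquad w(s,t+1)=\gamma\|h^s_{t+1}\|. \tag{1}$$

Thus $w(s,t)\in[0,1]$, and it depends only on $\gamma$ and $G_s,\dots,G_{t-1}$.

The weights are easy to describe for a *0–1 schedule*, one that takes only the values 0 and 1. Say that $x$ is updated at time $s$ if $G_s(x)=0$. A *hop* of type $x$ leads from $t$ to the last time $u<t$ at which $x$ was updated, if there is one. In Equation 1, $h^s_t(x)=w(s,u)$ if this $u$ exists and is at least $s$, and $h^s_t(x)=0$ otherwise. Hence

$$w(s,t)=\gamma^{k},\quad\text{where $k$ is the least number of hops from $t$ to $s$}, \tag{2}$$

and $w(s,t)=0$ if $s$ cannot be reached.

A useful example is the *base-$L$ schedule* on the states $1,\dots,N$, which updates state $x$ at the multiples of $L^{x-1}$. Let $t$ be a positive multiple of $L^N$, and let $i=\sum_x j_xL^{x-1}$ with digits $0\le j_x<L$. Taking $j_N$ hops of type $N$, then $j_{N-1}$ hops of type $N-1$, and so on, leads from $t$ to $t-i$. The number of hops used is the digit sum of $i$.

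## 3 CONVERGENCE THEOREM

The four conditions below are those of Littman and Szepesvári, with the fourth imposed from time zero. Nothing is assumed about the frozen process.

**Theorem 1** *Suppose that there are a schedule $G_t$ and functions $F_t\ge0$ such that, with probability 1:*

1. *$|T_t(U,V^*)(x)-T_t(U',V^*)(x)|\le G_t(x)\,|U(x)-U'(x)|$ for all $t,x,U,U'$;*
2. *$|T_t(U,V)(x)-T_t(U,V^*)(x)|\le F_t(x)\,\|V-V^*\|$ for all $t,x,U,V$;*
3. *for every $k$, $\prod_{t=k}^nG_t(x)\to0$ uniformly in $x$ as $n\to\infty$; and*
4. *$F_t(x)\le\gamma(1-G_t(x))$ for all $t,x$.*

*Then the following hold with probability 1.*

*(a) For every $t$ and every convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$,*

$$\varphi\big((1-\gamma)d_t\big)\le(1-\gamma)\sum_{s=0}^t w(s,t)\,\varphi(e_s).$$

*(b) If $s<u\le t$ and $[u,t)$ contains $k$ disjoint rounds, then $w(s,t)\le\big(\frac{1+\gamma}2\big)^kw(s,u)$. In particular, $w(s,t)\to0$ for each $s$.*

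*(c) If the schedule has $N$ clocks, then for every $t$,*

$$\sum_{s=0}^tw(s,t)\le(1-\gamma)^{-N}.$$

The original theorem follows, for arbitrary $X$. Suppose that $e_t\to0$ on a sample path, and take $\varphi(v)=(v-\eta)^+$ with $\eta>0$. Only finitely many $\varphi(e_s)$ are nonzero, so (a) and (b) give $\limsup d_t\le\eta/(1-\gamma)$. If Condition 4 holds only from some time on, as the original statement permits, restart the argument at that time. By Conditions 1 and 3, the restarted frozen process also converges.

Part (c) is the main new fact. Tracing an error back through $k$ updates involves $k$ choices among $N$ states. Counting all $N^k$ possibilities gives a finite bound only if $N\gamma<1$. But each state holds just one value at a time, and this forces most of the possibilities to lead to the same moments in the past. We show that at most $\binom{N+k}{k}$ moments can be reached in $k$ or fewer hops. Any discount factor overcomes this polynomial growth. Fractional learning rates are no worse, since they can be compared with random 0–1 schedules.

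Because the bound is linear in $\varphi(e_s)$, we can take expectations in it and so weaken the hypothesis on the frozen process.

**Theorem 2** *Assume Conditions 1–4 and a schedule with $N$ clocks. Let $p\ge1$, let $\mathcal G_t$ be any $\sigma$-field for which $G_t,G_{t+1},\dots$ are measurable, and put $\varepsilon_t=E[e_t^p\mid\mathcal G_t]$.*

*(a) If $\varepsilon_t\to0$ with probability 1, then $d_t\to0$ in probability.*

*(b) If $E\sup_t\varepsilon_t<\infty$, then*

$$\limsup_tE\,d_t^p\le(1-\gamma)^{1-N-p}\;E\limsup_t\varepsilon_t .$$

*(c) Suppose that the schedule is a deterministic 0–1 schedule and that $e_t\to0$ in probability. If some $Z\ge0$ with $E(\log^+Z)^N<\infty$ satisfies $\Pr(e_t>v)\le\Pr(Z>v)$ for all $t$ and $v$, then $d_t\to0$ in probability.*

For a deterministic schedule we may take $\varepsilon_t=E\,e_t^p$. Theorem 1 then also gives a finite-time bound. If $[u,t)$ contains $k$ disjoint rounds, splitting the sum at $u$ yields

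$$E\,d_t^p\le(1-\gamma)^{1-N-p}\Big(\max_{u\le s\le t}E\,e_s^p+\big(\tfrac{1+\gamma}2\big)^k\max_{s<u}E\,e_s^p\Big).$$

The next theorem shows how little room there is in these results.

**Theorem 3** *Fix $\gamma$, $N$ and $p\ge1$. Each of the following occurs for some process satisfying Conditions 1–4.*

*(a) For any $L\ge2$, the schedule is the base-$L$ schedule, $E\,e_t^p=1$ for all $t$, and at every positive multiple $t$ of $L^N$,*

$$E\,d_t^p\ge\Big(\frac{1-\gamma^L}{1-\gamma}\Big)^p\Big(\frac{1-\gamma^{pL}}{1-\gamma^p}\Big)^{N-1}.$$

*(b) For any given deterministic schedule satisfying Condition 3 with $\sup_t\sum_sw(s,t)=\infty$, we have $1\ge E\,e_t\to0$, while $d_t\to\infty$ along a fixed subsequence. Such schedules exist on a countable $X$.*

*(c) For any given finite $Z\ge0$ with $E(\log^+Z)^N=\infty$, all other hypotheses of Theorem 2(c) hold and its conclusion fails.*

*(d) There is one state, the schedule is random, and $E\,e_t^p\to0$, but $d_t\ge\gamma$ for all $t$.*

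Letting $L\to\infty$ in (a) shows that the constant in Theorem 2(b) is exact for $p=1$, and hence so is the constant in Theorem 1(c). For $p>1$ the constant is correct to within a factor $p^{N-1}$, because $1-\gamma^p\le p(1-\gamma)$. The exponent of $1-\gamma$ is therefore exact for every $p$.

Part (b) and Theorem 1 together say that a deterministic schedule, on any state space, always carries convergence in mean from $U_t$ to $V_t$ if and only if its total weights are bounded. Part (c) shows that the $N$th logarithmic moment is the right one. Part (d) shows that the conditioning in Theorem 2 cannot be omitted.

## 4 APPLICATIONS

We now apply these results to finite models.

### 4.1 GENERALIZED Q-LEARNING WITH INTEGRABLE REWARDS

Let $\bigoplus$ be the expectation over next states, and let $\bigotimes$ be any known non-expansion. This covers MDPs, alternating games, and, with joint actions, simultaneous-move Markov games. Let $X$ be the set of $N$ state-action pairs, $Q^*$ the optimal Q function, and $Q_0$ a fixed initial table.

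Given the past and the pair $(x_t,a_t)$, the next state and reward $(y_t,r_t)$ have a law that depends only on that pair. If this is the pair's $n$th update, its entry becomes

$$Q_{t+1}(x_t,a_t)=(1-\alpha_n)Q_t(x_t,a_t)+\alpha_n\Big(r_t+\gamma\bigotimes\nolimits_b^{y_t}Q_t(y_t,b)\Big),$$

where $\alpha_n\in[0,1]$. Conditions 1, 2 and 4 hold with $G_t=1-\alpha_n$ at the updated pair, $G_t=1$ elsewhere, and $F_t=\gamma(1-G_t)$.

**Corollary 1** *Suppose that rewards are integrable, every pair is updated infinitely often with probability 1, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. Suppose also that either*

- *the order of updates is fixed in advance; or*
- *each pair $(x_t,a_t)$ is chosen from $(x_s,a_s,y_s)_{s<t}$ and independent randomness, without using the rewards, and $\alpha_n\log n\to0$.*

*Then $E\|Q_t-Q^*\|\to0$.*

The second case includes learning along one trajectory under any history-dependent exploration rule that ignores rewards and keeps trying every pair.

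*Proof.* Condition 3 follows from $\sum\alpha_n=\infty$. After $n$ updates of a pair $z$, its frozen error is

$$(Q_0-Q^*)(z)\prod_{i\le n}(1-\alpha_i)+\sum_{i\le n}c_{i,n}\xi_i,\qquad c_{i,n}=\alpha_i\prod_{i<j\le n}(1-\alpha_j). \tag{3}$$

Here $\xi_i$ is the value of $r+\gamma\bigotimes_b^yQ^*(y,b)-Q^*(z)$ at the $i$th update of $z$. These variables are independent, identically distributed and centered. The first term of Equation 3 tends to zero. Also $\sum_ic_{i,n}\le1$, and $m_n=\max_ic_{i,n}\to0$.

For independent centered $\xi_i$ whose laws belong to a fixed finite set of integrable laws, truncation at height $M$ gives

$$E\Big|\sum_ic_{i,n}\xi_i\Big|\le\inf_{M\ge0}\Big(M\sqrt{m_n}+2\max E\big[|\xi|;\,|\xi|>M\big]\Big), \tag{4}$$

where the maximum is over that set. The right side is bounded and tends to zero. For a fixed order, Theorem 2(b) with $p=1$ and trivial $\mathcal G_t$ finishes the proof.

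In the second case, let every $\mathcal G_t$ be the $\sigma$-field $\mathcal G$ generated by all the triples $(x_s,a_s,y_s)$. Write $\xi_i=\xi_i'+\zeta_i$, where $\xi_i'=r-E[r\mid z,y]$. Since exploration ignores rewards, we may generate all the triples first and the rewards afterward. Given $\mathcal G$, the $\xi_i'$ are therefore independent and centered, with finitely many possible laws. Equation 4 applies to them conditionally.

The $\zeta_i$ are $\mathcal G$-measurable, independent, centered, and bounded by some $C>0$. We check by a standard argument that $\bar\zeta_n=\sum_ic_{i,n}\zeta_i\to0$ with probability 1. Fix $\eta>0$, and let $\lambda_k=2\eta/(C^2\sup_{i>k}\alpha_i)$. By Hoeffding's lemma,

$$\exp\Big(\lambda_k\sum_{k<i\le n}\alpha_i(\zeta_i-\eta)\Big)$$

is a supermartingale in $n$. The probability that the inner sum ever reaches $\eta$ is thus at most $e^{-\lambda_k\eta}$. These probabilities are summable because $\alpha_n\log n\to0$. So, with probability 1, there is a $k_0$ such that all these sums with $k\ge k_0$ stay below $\eta$.

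The numbers $v_n=(\bar\zeta_n-2\eta)^+$ satisfy $v_n\le(v_{n-1}+\alpha_n(\zeta_n-2\eta))^+$. Unrolling from $k_0$ gives

$$v_n\le\max\Big\{\eta,\;v_{k_0}+\eta-\eta\sum_{k_0<i\le n}\alpha_i\Big\}.$$

Hence $\limsup\bar\zeta_n\le3\eta$, and the same holds for $-\bar\zeta_n$. Summing over the pairs, $E[e_t\mid\mathcal G]$ is bounded by a constant and tends to zero with probability 1. Theorem 2(b) applies. ∎

Corollary 1 cannot be strengthened to convergence with probability 1. If $\alpha_n=n^{-\omega}$ with $0<\omega<1$, and $E|r|^{1/\omega}=\infty$ at some pair, then the increments $\alpha_nr$ there are unbounded by the Borel–Cantelli lemma. So is $Q_t$.

Nor can arbitrary use of the rewards be allowed. Take one state and two actions, with such rewards for the first action. In phase $j$, play the first action until its error is at least 1, and then play the second until time $t_j$, using each at least once. Choose the deterministic time $t_j$ so large that the first part is over by then with probability at least $1/2$. Then $Q_t$ does not converge to $Q^*$ in probability.

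### 4.2 CONSTANT LEARNING RATES

Now let $\alpha_n=\alpha\in(0,1]$, and suppose that the variables $\xi_i$ have variance at most $\sigma^2$ at every pair.

**Corollary 2** *For every fixed order that updates each pair infinitely often,*

$$\limsup_tE\|Q_t-Q^*\|^2\le\frac{\alpha N\sigma^2}{(1-\gamma)^{N+1}} .$$

*Conversely, for all $N\ge2$, $\alpha$ and $\gamma$, there are an MDP with $N$ pairs and $\sigma=1$, and a periodic order, with the following property. Starting from $Q_0=Q^*$, at each of infinitely many fixed times, with probability at least $1/8$,*

$$\|Q_t-Q^*\|^2\ge\frac{\alpha\gamma^2}{60\sqrt N\,(1-\gamma^4)^{N-1}} .$$

With synchronous updates there is one clock, and the same proof gives the upper bound $\alpha N\sigma^2(1-\gamma)^{-2}$. The exponential loss is thus caused by asynchrony, and it occurs for ordinary Q-learning.

*Proof.* In Equation 3, $\sum_ic_{i,n}^2\le\alpha$. Hence $\limsup E\,e_t^2\le\alpha N\sigma^2$, and Theorem 2(b) with $p=2$ gives the upper bound.

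For the lower bound, take one state and actions $0,\dots,N-1$. Action 0 pays $\pm\sqrt J$ with probability $1/(2J)$ each and otherwise pays zero, where $J$ is specified below. The other actions pay zero. Then $Q^*=0$ and $\sigma=1$.

Fix $k\ge0$, put $L=k+2$, and let $M$ be a large integer. The order consists of stages $u=0,1,\dots$. Stage $u$ first updates action 0 a total of $M$ times. It then updates each action $b\ge1$ for which $L^{b-1}$ divides $u$, also $M$ times. On the level of stages, this is the base-$L$ schedule for the actions $1,\dots,N-1$.

We examine the table at the start of a stage $u_0$ that is a positive multiple of $L^{N-1}$. Consider the stages $u_0-i$ where $1\le i<L^{N-1}$ and $i$ has digit sum at most $k+1$. Their number is $\binom{N+k}{k+1}-1\ge\binom{N-1+k}{k}$. Call the last $\lceil1/(2\alpha)\rceil$ rewards of action 0 in each of them *candidates*, and let $J$ be the number of candidates. With probability $1-(1-1/J)^J\ge1/2$, some candidate is nonzero.

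Condition on the absolute values of all rewards, and pick a nonzero candidate $r^*$. There is a path of hops $u_0>u_1>\dots>u_j$ to its stage, with types $b_1,\dots,b_j$ and $1\le j\le k+1$. Replace the maximum in each update by a single entry, as follows.

- Updates of actions $b\ge1$ read action 0.
- Updates of action 0 in stage $u_l$, for $1\le l<j$, read action $b_{l+1}$.
- All other updates of action 0 read action 1.

This can only lower the table. It also makes the final entry of $b_1$ a linear combination of the rewards, with nonnegative coefficients that do not depend on their signs.

At the end of its run of updates, $r^*$ has coefficient at least $\alpha/2$ in action 0. It then passes through the entries $b_j,0,b_{j-1},\dots,0,b_1$. Each of these $2j-1$ transfers multiplies it by $c=\gamma(1-(1-\alpha)^M)$, and by the definition of a hop it is not overwritten between transfers. Its final coefficient is therefore at least $\alpha c^{2k+1}/2$.

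The signs are independent and symmetric. With conditional probability at least $1/4$, then, $r^*$ is positive and the rest of the combination is nonnegative. So, for $M$ large enough, with probability at least $1/8$,

$$\|Q_t\|^2\ge\frac{\alpha^2c^{4k+2}J}{4}\ge\frac{\alpha\gamma^2}{9}\,\gamma^{4k}\binom{N-1+k}{k}.$$

It remains to choose $k$. With $\lambda=\gamma^4$, the numbers $(1-\lambda)^N\lambda^k\binom{N-1+k}{k}$ form a negative binomial law of variance at most $N/(1-\lambda)^2$. By Chebyshev's inequality, three quarters of its mass lies on at most $5\sqrt N/(1-\lambda)$ integers. Some $k$ therefore has $\lambda^k\binom{N-1+k}{k}\ge3(1-\lambda)^{1-N}/(20\sqrt N)$, which gives the bound. ∎

### 4.3 MODEL-BASED METHODS

Consider a generalized MDP with $N$ states. At time $t$ we form an estimate $\hat T_t$ of $T$ that is itself a $\gamma$-contraction, such as the operator of an estimated model. Starting from a fixed $V_0$, we set $V_{t+1}(x)=[\hat T_tV_t](x)$ for $x\in\tau_t$ and leave the other entries alone. Put $\Delta_t=\|\hat T_tV^*-V^*\|$, and suppose that

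- the sets $\tau_t$ are fixed in advance and each state lies in infinitely many of them;
- $\Delta_t\to0$ in probability; and
- $\Pr(\Delta_t>v)\le\Pr(Z>v)$ for all $t$ and $v$, where $E(\log^+Z)^N<\infty$.

Conditions 1–4 hold with $G_t=0$ on $\tau_t$, $G_t=1$ elsewhere, and $F_t=\gamma(1-G_t)$. Once all states have been updated, $e_t$ is at most the largest of $N$ variables $\Delta_s$, whose indices are deterministic and tend to infinity. Thus $e_t\to0$ in probability. Also $\Pr(e_t>v)\le N\Pr(Z>v)$ for $v\ge e_0$, so the $e_t$ are dominated in law by a variable with a finite $N$th logarithmic moment.

Theorem 2(c) now shows that $V_t\to V^*$ in probability. By Markov's inequality, the third assumption holds whenever $\sup_tE\Delta_t<\infty$. For example, in an MDP with integrable rewards, each $\hat T_t$ may be built from a fresh batch of samples at every pair, with batch sizes tending to infinity arbitrarily slowly.

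## 5 CONCLUSIONS

We have strengthened the convergence theorem of Littman and Szepesvári to an inequality, and found the largest possible total weight in it for a schedule with $N$ clocks.

**Related Work** The frozen process and Conditions 1–4 are due to Littman and Szepesvári (1996); see also Szepesvári and Littman (1999). Tsitsiklis (1994), Jaakkola et al. (1994), and Karandikar and Vidyasagar (2021) prove almost-sure convergence under very general update orders. Szita et al. (2002) adapt the Littman–Szepesvári theorem to errors that are eventually small but need not vanish. Nguyen et al. (2026) obtain almost-sure convergence for noise with a moment of order $p>1$, under matching restrictions on the learning rates.

The closest predecessor of our inequality is Wainwright's (2019) pathwise bound for synchronous updates, which corresponds to one clock and linear $\varphi$. Asynchronous error bounds have been proved in terms of covering times (Even-Dar and Mansour, 2003; Beck and Srikant, 2012) and of visit probabilities together with mixing or hitting times (Qu and Wierman, 2020; Chen et al., 2021; Peng, 2026). Those bounds are much better than ours when these quantities are moderate, but they are not uniform over update orders. Convergence in probability is also studied by Kushner and Yin (2003), under conditions on the times between updates, and by Haskell et al. (2016) for empirical dynamic programming with bounded costs.

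Several tools come from elsewhere. The binomial count in Lemma 1 and its recursion appear, for subsequences of words, in the theory of piecewise testable languages (Masopust and Thomazo, 2015); our version allows simultaneous updates. Cominetti et al. (2014) interpret averaging weights through Bernoulli variables. Equation 4 is the classical weak law for weighted sums (Pruitt, 1966), and the condition $\alpha_n\log n\to0$ for bounded noise is standard (Benaïm, 1999). For $N=1$, the logarithmic moment is the familiar stability condition for random linear recursions (Vervaat, 1979).

**Future Work** We have not found the exact constant in Theorem 2(b) for $p>1$, and the two bounds in Corollary 2 do not match. It would also be useful to know which reward-dependent exploration rules preserve convergence in mean, since Section 4.1 shows that not all of them do.

**Conclusion** For finitely many states and a schedule fixed in advance, convergence in mean can be established by studying the frozen process alone, just as convergence with probability 1 can. In the worst case, each additional clock multiplies the mean error by $1/(1-\gamma)$.

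## APPENDIX: PROOFS

### A.1 COUNTING HOPS

**Lemma 1** *In a 0–1 schedule on $N$ states, at most $\binom{N+k}{k}$ times can be reached from any time $t$ in $k$ or fewer hops, counting $t$ itself.*

*Proof.* Let $f(N,k)$ be the largest possible count, so that $f(0,k)=f(N,0)=1$. By Pascal's rule, it suffices to show that $f(N,k)\le f(N-1,k)+f(N,k-1)$.

Choose a state $x$ whose last update before $t$ is earliest, and call that time $t'$. Set $t'=-\infty$ if $x$ has not been updated. A hop of type $x$ from $(t',t]$ lands on $t'$ or is unavailable. Paths ending in $(t',t]$ therefore use only the other types, and reach at most $f(N-1,k)$ times.

Now take a path of at most $k$ hops that ends at or before $t'$, and let $u\to u'$ be its first hop with $u'\le t'$. There are two cases.

- If $u'=t'$, the rest of the path starts at $t'$ and has at most $k-1$ hops.
- If $u'<t'$, then $u\ne t$ by the choice of $x$, so at least two hops were used to reach $u'$. The state used in the hop $u\to u'$ has no update in $(u',u)$, and $u'<t'<u$. A single hop of that type therefore leads from $t'$ to $u'$.

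In both cases the endpoint is within $k-1$ hops of $t'$. There are at most $f(N,k-1)$ such endpoints. ∎

### A.2 PROOF OF THEOREM 1

Fix a sample path on which the conditions hold.

*(a)* Put $D_t=(1-\gamma)d_t$ and $g_t(x)=\frac{1-\gamma}{\gamma}|V_t(x)-U_t(x)|$, so that $g_0=0$. Insert $T_t(V_t,V^*)$ between $V_{t+1}$ and $U_{t+1}$. Conditions 1, 2 and 4 and the triangle inequality give

$$g_{t+1}(x)\le G_t(x)g_t(x)+(1-G_t(x))D_t,\qquad D_t\le(1-\gamma)e_t+\gamma\|g_t\|.$$

Both right sides are convex combinations, and $\varphi$ is convex, nondecreasing and continuous. Writing $\beta_t=(1-\gamma)\varphi(e_t)$, we obtain

$$\varphi(g_{t+1}(x))\le G_t(x)\varphi(g_t(x))+(1-G_t(x))\varphi(D_t), \tag{5}$$

$$\varphi(D_t)\le \beta_t+\gamma\sup_x\varphi(g_t(x)). \tag{6}$$

Suppose that $\varphi(g_t(x))\le\sum_{s<t}\beta_sh^s_t(x)$ for all $x$, as is true for $t=0$. Equations 1 and 6 then give $\varphi(D_t)\le\sum_{s\le t}\beta_sw(s,t)$, which is (a) at time $t$. Substituting both bounds in Equation 5, and using Equation 1 and $h^t_t=0$, gives the supposition at time $t+1$.

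*(b)* Fix $s$ and write $h_t=h^s_t$. For $t>s$,

$$h_{t+1}(x)=G_t(x)h_t(x)+(1-G_t(x))\gamma\|h_t\|,$$

so $\|h_t\|$ is nonincreasing. If a round begins at $v>s$, then for $t\ge v$,

$$h_{t+1}(x)-\gamma\|h_v\|\le G_t(x)\big(h_t(x)-\gamma\|h_v\|\big).$$

After the round, the norm is therefore at most $\gamma\|h_v\|+\frac12(1-\gamma)\|h_v\|$. This proves the inequality. Condition 3 supplies infinitely many disjoint rounds.

*(c)* Each $h^s_t$ is constant on the sets of the partition, so we may assume that $X$ has $N$ elements. For a 0–1 schedule, let $n_k$ be the number of times within $k$ hops of $t$. Equation 2 and Lemma 1 give

$$\sum_sw(s,t)=(1-\gamma)\sum_{k\ge0}\gamma^kn_k\le(1-\gamma)\sum_{k\ge0}\gamma^k\binom{N+k}{k}=(1-\gamma)^{-N}.$$

For a general schedule, take independent variables $\hat G_t(x)\in\{0,1\}$ with means $G_t(x)$, on an auxiliary probability space with expectation $\hat E$. Let $\hat h$ and $\hat w$ be given by Equation 1 for $\hat G$. We claim that

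$$h^s_t(x)\le\hat E\,\hat h^s_t(x),\qquad w(s,t)\le\hat E\,\hat w(s,t).$$

Both hold at $t=s$. Since $\hat G_t$ is independent of $\hat h^s_t$ and $\hat w(s,t)$, the claim at time $t$ gives

$$\hat E\,\hat h^s_{t+1}(x)=G_t(x)\,\hat E\,\hat h^s_t(x)+(1-G_t(x))\,\hat E\,\hat w(s,t)\ge h^s_{t+1}(x).$$

The second inequality at time $t+1$ follows because a maximum of expectations is at most the expectation of the maximum. Summing the claim over $s$ and applying the 0–1 case to $\hat G$ proves (c). ∎

### A.3 PROOF OF THEOREM 2

Let $K=(1-\gamma)^{-N}$. Theorem 1(a) with $\varphi(v)=v^p$ says that

$$(1-\gamma)^{p-1}d_t^p\le\sum_{s\le t}w(s,t)\,e_s^p. \tag{7}$$

Note that $w(s,t)$ is $\mathcal G_s$-measurable.

*(a)* Fix $\eta>0$ and split the sum according to whether $\varepsilon_s\le\eta$. Conditioning the $s$th term on $\mathcal G_s$ shows that the part with $\varepsilon_s\le\eta$ has expectation at most $\eta K$. With probability 1, only finitely many $s$ have $\varepsilon_s>\eta$, so the other part tends to zero by Theorem 1(b). For any $\theta>0$, the probability that the sum exceeds $2\theta$ thus has upper limit at most $\eta K/\theta$. Let $\eta\to0$.

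*(b)* The sum in Equation 7 has the same expectation as $Y_t=\sum_sw(s,t)\varepsilon_s$. By Theorem 1, $Y_t\le K\sup_s\varepsilon_s$ and $\limsup Y_t\le K\limsup\varepsilon_t$. The reverse Fatou lemma gives the result.

*(c)* For a given $t$, list the times of positive weight as $s_1,s_2,\dots$ in order of nonincreasing weight. If $w(s_i,t)=\gamma^k$, Lemma 1 gives $i\le\binom{N+k}{k}\le(k+1)^N$. Hence $w(s_i,t)\le\gamma^{i^{1/N}-1}$.

Put $z_i=\gamma^{-i^{1/N}/2}$. The series $\sum_i\gamma^{i^{1/N}-1}z_i$ converges. So does $\sum_i\Pr(Z>z_i)$, by the moment assumption. Given $\eta>0$, choose $I$ so that both series have tails beyond $I$ smaller than $\eta$. Then, for every $t$,

$$\Pr\Big(\sum_{i>I}w(s_i,t)e_{s_i}>\eta\Big)\le\eta .$$

For each $\theta>0$, we also have $\max_{s\le t}\Pr(w(s,t)e_s>\theta)\to0$. Large $s$ are handled by $w\le1$ and the convergence of $e_s$, and the finitely many others by Theorem 1(b). The first $I$ terms therefore tend to zero in probability. Equation 7 with $p=1$ completes the proof. ∎

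### A.4 PROOF OF THEOREM 3

Given a schedule satisfying Condition 3 and finite nonnegative random variables $e_t$, let $[TV](x)=\gamma\|V\|$, $V^*=0$, $V_0\equiv e_0$, and

$$T_t(U,V)(x)=G_t(x)\big(U(x)-e_t\big)+\gamma(1-G_t(x))\|V\|+e_{t+1}.$$

Conditions 1–4 hold with $F_t=\gamma(1-G_t)$. Also $U_t\equiv e_t$, so $e_t$ is indeed the frozen error. The difference $\delta_t=V_t-U_t$ is nonnegative and satisfies

$$\delta_{t+1}(x)=G_t(x)\delta_t(x)+\gamma(1-G_t(x))d_t,\qquad d_t=e_t+\|\delta_t\|.$$

Induction from $t=s$ gives $\delta_t\ge\gamma e_sh^s_t$ and $d_t\ge w(s,t)e_s$. For a 0–1 schedule, we also have $d_t\ge e_t+\gamma d_u$ whenever a hop leads from $t$ to $u$. It remains to choose the errors.

*(a)* Set $e_0=1$. For each positive multiple $t$ of $L^N$, choose digits $j_2,\dots,j_N$ uniformly at random. For $0\le i<L^N$, set $e_{t-i}=L^{(N-1)/p}$ if $i$ has these higher digits, and $e_{t-i}=0$ otherwise. Then $E\,e_s^p=1$ for all $s$. Following the hops of Section 2.3 to the chosen run, and then along it, gives

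$$d_t\ge\gamma^{j_2+\dots+j_N}\,(1+\gamma+\dots+\gamma^{L-1})\,L^{(N-1)/p}.$$

Raise this to the power $p$ and average over the digits.

*(b)* The total weights are unbounded and each weight is at most 1. We can therefore choose $0=t_0<t_1<\cdots$ with $K_j=\sum_{t_{j-1}<s\le t_j}w(s,t_j)\ge j^2$. In the $j$th interval, select one time $s$, with probability $w(s,t_j)/K_j$, and set $e_s=j/w(s,t_j)$. All other errors are zero. Then $E\,e_s\le1/j$ on that interval, while $d_{t_j}\ge j$.

For an example of such a schedule, let $X=\{0,1,\dots\}$. Update every state at the perfect squares, and also update state $x$ at time $x$. Condition 3 holds. From time $(j+1)^2$, each of the $2j$ times strictly between $j^2$ and $(j+1)^2$ is one hop away, so the total weight is at least $2j\gamma$.

*(c)* Let $Z_{\mathbf j}$, for $\mathbf j\in\{0,1,\dots\}^N$, be independent copies of $Z$, and write $|\mathbf j|$ for the sum of the coordinates. For every $M>0$,

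$$\sum_{\mathbf j}\Pr\big(\gamma^{|\mathbf j|}Z_{\mathbf j}>M\big)=E\,\#\Big\{\mathbf j:\ |\mathbf j|<\frac{\log(Z/M)}{\log(1/\gamma)}\Big\}=\infty,$$

since the count grows like $(\log Z)^N$. By the Borel–Cantelli lemma, $\sup_{\mathbf j}\gamma^{|\mathbf j|}Z_{\mathbf j}=\infty$ with probability 1. Choose $L_n\ge2$ so that the maximum over $\{0,\dots,L_n-1\}^N$ exceeds $n$ with probability at least $1/2$.

Divide time into consecutive blocks. The $n$th block copies times $1,\dots,L_n^N$ of the base-$L_n$ schedule, and its errors are independent copies of $Z/n$. These errors tend to zero in probability and are dominated in law by $Z$. At the last time of each block, however, the digit-sum paths give $\Pr(d_t>1)\ge1/2$.

*(d)* Let the $e_t$ be independent, equal to 1 with probability $1/(t+1)$ and to 0 otherwise, and put $G_t=1-e_t$. Infinitely many $e_t$ equal 1 with probability 1, so Condition 3 holds. Whenever $e_t=1$ we have $\delta_{t+1}=\gamma d_t\ge\gamma$, and otherwise $\delta_{t+1}=\delta_t$. Since $e_0=1$, it follows that $d_t\ge\gamma$ for all $t$. ∎
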